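\documentclass[10pt]{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{geometry}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{float}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\opt}{\text{OPT}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\dist}{\mathcal{D}}
\newcommand{\ev}{\mathcal{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\E}[1]{\mathbf{E}\left[#1\right]}
\renewcommand{\Pr}[1]{\mathbf{Pr}\left[#1\right]}

\title{Pandora's Box with One Order for Every Searcher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A partially adaptive strategy for the Pandora's Box problem consists of a probing order and a stopping rule. Often a platform publishes the order, and each of its users decides when to stop. The best order depends on the user's search cost and attitude to risk, which the platform does not know. We ask whether one order can be approximately optimal for all users at once.

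For independent boxes it can. The order that at step $t$ lists the remaining box with the smallest $\frac{2}{t+2}$-quantile is a $4$-approximation to Weitzman's optimal policy, simultaneously for every search cost and every monotone disutility. The factor $4$ is optimal, even for randomized orders and with unlimited computation.

For correlated boxes no constant is possible. The optimal factor is $\Theta(\log n)$ for $n$ boxes, and $\Theta(\min\{k,\log n\})$ for mixtures of $k$ product distributions. A constant is restored if the platform may react to a single number, the best cost seen so far. Our guarantees for independent and for general distributions can be achieved from polynomially many samples.
\end{abstract}

\section{Introduction}\label{sec:intro}

Choosing well among uncertain alternatives requires inspecting them, and inspection takes time. The Pandora's Box problem of Weitzman~\cite{Weit79} is the basic model of this tension. In its minimization form there are $n$ boxes with random costs. A searcher pays a search cost $\lambda$ for each box she probes, and finally pays the cost of one probed box. When the boxes are independent, it is optimal to sort them by an index, the reservation value, and to probe them in that order until a good enough box appears. Chawla, Gergatsouli, Teng, Tzamos and Zhang~\cite{CGTTZ20} studied strategies of this shape for correlated boxes. They called them \emph{partially adaptive} (PA), and showed that the best one can be approximated within a constant factor from samples.

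These results choose the order with $\lambda$ in hand. But consider a travel site that displays one list of offers to all visitors. Some will read on for an hour to save a few dollars, and others want the first tolerable offer. An order that is right for one can be very bad for another. Suppose that one box surely costs $1$, and each other box costs $0$ with probability $1/n$ and $n^2$ otherwise. For $\lambda=1/n^2$, Weitzman's order puts the safe box last. A searcher with $\lambda=1$ who follows this order pays $\Omega(n)$, although her optimum is $2$. Is there an order that is good for everybody?

{\bf We determine the price of using one order for all searchers. It is exactly $4$ for independent boxes and $\Theta(\log n)$ for correlated boxes.}

\paragraph{Competing against every searcher's own optimum.}
The question arises from a reduction in~\cite{CGTTZ20}. There it is shown that, whatever the order, a ski-rental rule that knows nothing about the distribution stops almost as well as a rule that knows all the costs. Knowledge of the distribution is therefore needed only for the order. We ask whether, in the same way, knowledge of the searcher is needed only for the stopping rule. If so, the problem splits between a platform that has the data and a user who has the preferences.

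We call an order \emph{$\alpha$-universal} if every searcher who follows it can stop so as to pay at most $\alpha$ times the cost of her own best PA strategy. Our upper bounds allow searchers to evaluate costs by arbitrary nondecreasing functions. Our lower bounds use only searchers who differ in $\lambda$.

\subsection{Results and Techniques}

\paragraph{A parameter-free index for independent boxes.}
The \emph{quantile order} lists at step $t$ the remaining box whose $\frac2{t+2}$-quantile is smallest. It begins with safe boxes and moves gradually to long shots. Our main result is that it is $4$-universal (Theorem~\ref{thm:indep-ub}), and that no distribution over orders guarantees a smaller constant (Theorem~\ref{thm:indep-lb}).

To see why quantiles help, normalize $\lambda=1$. A box with reservation value $r$ has cost at most $r$ with probability at least $1/r$. If such a box is still unprobed at a time $t\ge 2r$, then the box listed in its place has cost at most $r$ with probability at least about $2/t$. This bounds the probing time by four times the optimum, and the total cost by five times the optimum. The tight bound must fit the cost of the selected box into the same factor $4$. For this we construct a virtual box that dominates all unprobed boxes, and follow its reservation value with a potential function.

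\paragraph{Correlations cost a logarithm.}
For a single searcher, correlations cost only a constant factor against the PA benchmark~\cite{CGTTZ20}. For universal orders they cost more. There are mixtures of $k=\Theta(\log n)$ product distributions on which no order is better than $k/20$-universal. We match this with an $8k$-universal order for such mixtures, and an $O(\log n)$-universal order for any distribution. The latter interleaves logarithmically many conditional quantile rules, one for each guess of the probability that the searcher is still searching.

\paragraph{One number of feedback suffices.}
If the next box may depend on the best cost found so far, the guessing is unnecessary, and we obtain a factor of $20+\e$ for any distribution. The logarithmic loss thus disappears if the platform knows either who is searching or the best offer she has seen.

\begin{table}[H]
\centering
\begin{tabular}{|l|c|c|}
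\hline
 & Upper bound & Lower bound\\ \hline
Independent boxes & $4$ \ [Theorem~\ref{thm:indep-ub}] & $4-O(1/\log n)$ \ [Theorem~\ref{thm:indep-lb}]\\ \hline
Mixture of $k\le\log n$ products & $8k$ \ [Theorem~\ref{thm:mixture}] & $\Omega(k)$ \ [Theorem~\ref{thm:corr-lb}]\\ \hline
Any distribution & $O(\log n)$ \ [Theorem~\ref{thm:corr-ub}] & $\Omega(\log n)$ \ [Theorem~\ref{thm:corr-lb}]\\ \hline
Any distribution, with feedback & $20+\e$ \ [Theorem~\ref{thm:corr-ub}] & \\ \hline
\end{tabular}
\caption{Factors achievable for all searchers at once. The lower bounds are unconditional and hold for randomized orders.}
\end{table}

\paragraph{Further extensions.}
Section~\ref{sec:times} gives a $5$-universal randomized order for independent boxes with different probing times. We do not claim that the constants $5$ and $20$ are optimal. Section~\ref{sec:max} treats profit maximization. There the best universal guarantee is a $\Theta(1/\log n)$ fraction of the optimum, with or without independence.

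\subsection{Related Work}

For one searcher with a known search cost, the factor $9.22$ of~\cite{CGTTZ20} was improved to $4.428$ by Gergatsouli and Tzamos~\cite{GT23}, and to $4$ by Bansal, Huang and Zhu~\cite{BHZ25}. This matches the NP-hardness of min-sum set cover~\cite{FLT04}. All of these orders depend on the search cost, and we know of no earlier guarantee for an order that does not. Our rate $2/t$ is borrowed from the rounding of Bansal, Batra, Farhadi and Tetali~\cite{BBFT21}, which is also used in~\cite{BHZ25}. The inverse-square weights in Theorem~\ref{thm:indep-lb} come from the hardness proof of~\cite{FLT04}. The barrier in those papers is computational, whereas in Theorem~\ref{thm:indep-lb} each searcher's problem is easy and a better common order does not exist. We bound Weitzman's optimum by the amortization of Kleinberg, Waggoner and Weyl~\cite{KWW16}.

The closest question we know of is the recent study of universality in prophet inequalities~\cite{Univ26}. It seeks one \emph{stopping rule} for all monotone utilities and arrival orders, in a model without search costs. Universal orders have been studied for all norms of the cover times in set cover~\cite{GGKT08} and for scheduling on an unreliable machine~\cite{ELM12}. Work on ranking products for sequential searchers~\cite{DGMM22,CLPW24} optimizes aggregate objectives such as consumer surplus. Kleinberg and Kleinberg~\cite{KK18} show that a searcher who may skip boxes for free gets half of Weitzman's profit in any order; as in~\cite{CGTTZ20}, our searchers cannot skip. Finally, quantiles at a level of about $1/t$ serve as indices in the Bayes-UCB bandit algorithm~\cite{KCG12}, where their purpose is exploration.

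\section{Model}\label{sec:model}

There are $n$ boxes, whose costs $(c_1,\dots,c_n)\in[0,\infty)^n$ form a \emph{scenario} drawn from a distribution $\dist$. A \emph{searcher} is a nondecreasing function $u:[0,\infty)\to[0,\infty)$ that converts costs into units of probing time. If she probes a nonempty set $P$ of boxes, she pays
\[
|P|+u\Big(\min_{i\in P}c_i\Big).
\]
The \emph{linear} searcher $u(c)=c/\lambda$ is the usual one with search cost $\lambda$.

A PA strategy probes the boxes in a fixed order $\sigma$ and stops according to the costs it has seen. A fully adaptive (FA) strategy may also use these costs to choose the next box. Let $\cost_u(\sigma)$ be the least expected payment of $u$ over all stopping rules for $\sigma$, and let $\opt_u=\min_\sigma\cost_u(\sigma)$. We have $\opt_u\ge1$, and we consider only searchers for whom it is finite.

\begin{definition}[Universal orders]
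An order $\sigma$ is \emph{$\alpha$-universal} for $\dist$ if $\cost_u(\sigma)\le\alpha\,\opt_u$ for every searcher $u$. A randomized order is $\alpha$-universal if $\E{\cost_u(\sigma)}\le\alpha\,\opt_u$ for every $u$.
\end{definition}

For $p>0$, the $p$-quantile of box $i$ is $Q_i(p)=\inf\{z:\Pr{c_i\le z}\ge p\}$, with $\inf\emptyset=\infty$. It is finite for $p<1$, and whenever it is finite,
\begin{equation}\label{eq:quantile}
\Pr{c_i<Q_i(p)}\le p\le\Pr{c_i\le Q_i(p)}.
\end{equation}

\section{Competing with Weitzman's policy}\label{sec:indep}

In this section the boxes are independent. We use the following known bound on the optimum.

\begin{lemma}[\cite{KWW16}]\label{lem:kww}
Let $w_1,\dots,w_n\ge0$ be independent and let $d_1,\dots,d_n>0$. Define the reservation value $r_i$ by $\E{(r_i-w_i)^+}=d_i$, and let $M=\min_i\max\{w_i,r_i\}$. Every FA strategy that pays $d_i$ to probe box $i$ and $w_i$ to select it has expected payment at least $\E{M}$.
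\end{lemma}
\begin{proof}
The event that box $i$ is probed is independent of $w_i$. Hence charging $(r_i-w_i)^+$ in place of $d_i$ for the probe preserves the expected payment. The selected box $i$ alone then accounts for $\max\{w_i,r_i\}\ge M$.
\end{proof}

\subsection{An upper bound via quantiles}

Let $p_t=\frac{2}{t+2}$ for $t\ge0$.

\begin{algorithm}[H]
\caption{The quantile order}\label{alg:quantile}
\For{$t=1,\dots,n$}{
$\sigma(t):=$ a box $i\notin\{\sigma(1),\dots,\sigma(t-1)\}$ with the smallest $Q_i(p_t)$.
}
\end{algorithm}

\medskip
We state the guarantee in a form that tolerates errors in the quantiles.

\begin{lemma}\label{lem:main}
Let $\eta\ge1$, let $\sigma$ be an order, and let $\theta_1,\dots,\theta_n\ge0$ satisfy
\begin{equation}\label{eq:hyp}
\Pr{c_{\sigma(t)}\le\theta_t}\ge p_t
\qquad\text{and}\qquad
\Pr{c_{\sigma(t')}<\theta_t}\le\eta\, p_t
\qquad\text{for all } t\le t'.
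\end{equation}
Then $\cost_u(\sigma)\le4\eta\,\opt_u-2$ for every searcher $u$.
\end{lemma}

By~\eqref{eq:quantile}, the quantile order satisfies~\eqref{eq:hyp} with $\theta_t=Q_{\sigma(t)}(p_t)$ and $\eta=1$. This gives the first part of our main theorem. The sampling argument for the second part is in Appendix~\ref{app:indep}.

\begin{theorem}\label{thm:indep-ub}
For independent boxes, the quantile order is $4$-universal. Moreover, for $\e,\delta\in(0,1)$, given $O(n\e^{-2}\log(n/\delta))$ samples of each box we can efficiently find an order that is $(4+\e)$-universal with probability at least $1-\delta$.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Fix $u$. Write $w_t=u(c_{\sigma(t)})$, $F_t(z)=\Pr{w_t\le z}$, $q_t=u(\theta_t)$ and $v_t=\min_{s\le t}w_s$, and set $q_0=v_0=\infty$. Since $u$ is nondecreasing, \eqref{eq:hyp} gives
\begin{equation}\label{eq:hyp2}
F_t(q_t)\ge p_t,\qquad F_{t'}(z)\le\eta\, p_t\quad\text{for all } t'\ge t \text{ and } z<q_t .
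\end{equation}

\paragraph{The stopping rule.}
For $0\le t\le n$, define a function $G_t$ on $[0,\infty)$ and a number $\rho_t$ by
\[
G_t(z)=\min\{p_s:\ 0\le s\le t,\ q_s>z\},\qquad \int_0^{\rho_t}G_t(z)\,dz=1 .
\]
These are the distribution function and the reservation value of our virtual box. The function $G_t$ is nondecreasing, and $p_t\le G_t\le G_{t-1}$. Therefore
\[
1=\rho_0\le\rho_1\le\dots\le\rho_n,\qquad \rho_t\le 1/p_t .
\]
Set $\rho_{n+1}=\infty$. The searcher stops at the first time $\tau\ge1$ with $v_\tau\le\rho_{\tau+1}$. Let $X=\max\{\rho_\tau,v_\tau\}$.

We first compare $X$ with the optimum. Define $r_t$ by $\E{(r_t-w_t)^+}=\int_0^{r_t}F_t=\eta$. For $t'\ge t$, \eqref{eq:hyp2} gives $F_{t'}\le\eta G_t$, and so $r_{t'}\ge\rho_t$. We claim that $\max\{w_s,r_s\}\ge X$ for every $s$.
\begin{itemize}
\item If $s<\tau$, then $w_s\ge v_\tau$ and $w_s\ge v_{\tau-1}>\rho_\tau$.
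\item If $s=\tau$, then $w_s\ge v_\tau$ and $r_s\ge\rho_\tau$.
\item If $s>\tau$, then $r_s\ge\rho_{\tau+1}\ge X$.
\end{itemize}
Lemma~\ref{lem:kww} with every $d_i=\eta$ now gives $\E{X}\le\eta\,\opt_u$. It therefore suffices to prove
\[
\E{\Delta}\le0,\qquad\text{where }\ \Delta=\tau+2+v_\tau-4X .
\]

\paragraph{The potential.}
Let
\[
K_t(z)=\sum_{s=1}^t\min\{1,\ F_s(z)/p_s\}.
\]
This counts, fractionally, the steps $s\le t$ that offer a value of at most $z$ with probability $p_s$. Let $L_t$ be the largest $s\in\{0,\dots,t\}$ with $q_s>\rho_t$, and put $y_t=1/p_{L_t}=(L_t+2)/2$. Then $G_t(\rho_t)=1/y_t$, so the definition of $\rho_t$ gives $\rho_t\ge y_t$. By~\eqref{eq:hyp2}, each step $s$ with $L_t<s\le t$ contributes $1$ to $K_t(\rho_t)$. Since $y_t\le 1/p_t$, we obtain
\begin{equation}\label{eq:K}
K_t(\rho_t)\ge t-L_t=\frac2{p_t}-2y_t
\qquad\text{and}\qquad
K_t(\rho_t)+\rho_t\ge\frac1{p_t}.
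\end{equation}
We prove two families of bounds by backward induction:
\begin{align*}
(A_t)\qquad&\E{\Delta\mid v_t>\rho_t}\le t+2+K_t(\rho_t)-2\rho_t, && 1\le t\le n,\\
(B_t)\qquad&\E{\Delta\mid v_t>\rho_{t+1}}\le t+2+K_t(\rho_{t+1})-2\rho_t, && 0\le t\le n .
\end{align*}
A bound conditioned on a null event is regarded as true; it is only ever used with weight zero. In particular $(B_n)$ holds. The bound $(B_0)$ reads $\E{\Delta}\le2-2\rho_0=0$, which is our goal.

\paragraph{Raising the threshold: $(B_t)$ implies $(A_t)$.}
Write $x=\rho_t$ and $x'=\rho_{t+1}$. We raise the threshold from $x$ to $x'$ one box at a time. For $0\le j\le t$, let $H_j$ be the event that $w_s>x'$ for all $s\le j$ and $w_s>x$ for all $j<s\le t$. Let $K^j$ be the sum defining $K_t$, with its first $j$ terms evaluated at $x'$ and the others at $x$. Let $W_j=t+2+K^j-2x$. We show that $\E{\Delta\mid H_j}\le W_j$ for $j=t,\dots,0$. The case $j=t$ is $(B_t)$, and the case $j=0$ is $(A_t)$.

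Assume the bound for $j$ and condition on $H_{j-1}$. By independence, the event $w_j\le x'$ has conditional probability
\[
h=\frac{F_j(x')-F_j(x)}{1-F_j(x)}\ \ge\ p_j\,(K^j-K^{j-1}).
\]
If it does not occur, then $H_j$ holds. If it does, then $x<v_t\le x'$, so $\tau=t$ and $X=v_t$. In that case
\[
\Delta=t+2-3v_t\le W_j-(K^j+x).
\]
By~\eqref{eq:K} we have $K^j+x\ge1/p_t\ge1/p_j$. Hence
\[
\E{\Delta\mid H_{j-1}}\le W_j-h\,(K^j+x)\le W_j-(K^j-K^{j-1})=W_{j-1}.
\]

\paragraph{Probing a box: $(A_t)$ implies $(B_{t-1})$.}
Write $x=\rho_t$, $p=p_t$, $q=q_t$, $y=y_t$ and $K=K_t(x)$. Let $W=t+2+K-2x$ and $a=\min\{1,F_t(x)/p\}$. The right side of $(B_{t-1})$ equals $W-1-a+2(\rho_t-\rho_{t-1})$.

Condition on $v_{t-1}>x$, so that step $t$ is reached. If $w_t>x$, we are in the event of $(A_t)$, whose bound is $W$. If $w_t\le x$, then $\tau=t$, $v_\tau=w_t$ and $X=x$, so $\Delta=W-(K+2x-w_t)$. It thus suffices to show that
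\begin{equation}\label{eq:step}
\Gamma+2(\rho_t-\rho_{t-1})\ge1+a,\qquad\text{where }\ \Gamma=\E{(K+2x-w_t)\,\mathbf 1\{w_t\le x\}}.
\end{equation}

Suppose first that $q\ge x$. Then $G_t=p$ on $[0,x)$, so $\rho_t=(t+2)/2$. Since $\rho_{t-1}\le(t+1)/2$, we get $2(\rho_t-\rho_{t-1})\ge1$. By~\eqref{eq:K}, $\Gamma\ge F_t(x)(K+x)\ge F_t(x)/p\ge a$. This proves~\eqref{eq:step}.

Now suppose that $q<x$. Then $a=1$. We have $G_t=p$ on $[0,q)$, and $G_t=G_{t-1}$ on $[q,\infty)$. Both functions equal $1/y$ at $x$, and so are at most $1/y$ on $[0,x]$. From
\[
1=\int_0^xG_t\le qp+\frac{x-q}{y}
\]
we get $x-y\ge q(1-py)$. Using $F_t(q)\ge p$ and~\eqref{eq:K},
\begin{equation}\label{eq:gamma}
\Gamma\ge p\,(K+2x-q)\ge2+p\,\big(2(x-y)-q\big)\ge2+pq\,(1-2py).
\end{equation}
Next, $G_{t-1}-G_t\ge p_{t-1}-p_t=p_{t-1}p_t/2\ge p^2/2$ on $[0,q)$. Hence
\[
1+\frac{qp^2}{2}\le\int_0^xG_{t-1}\le1+\frac{\rho_t-\rho_{t-1}}{y},
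\]
that is, $2(\rho_t-\rho_{t-1})\ge qp^2y$. Adding this to~\eqref{eq:gamma}, the left side of~\eqref{eq:step} is at least $2+pq(1-py)$. This is at least $2$ because $py\le1$, which completes the induction.
\end{proof}

\subsection{A lower bound for randomized orders}

\begin{theorem}\label{thm:indep-lb}
There are instances with $n$ independent boxes on which every randomized order has ratio at least $4-O(1/\log n)$ for some linear searcher.
\end{theorem}

\begin{proof}
Let $J$ be a large integer, $B=2J$ and $m=\lceil2J^2\ln B\rceil$. There are $J$ groups of $m$ boxes. A box of group $j$ \emph{succeeds} with probability $1-e^{-1/j}$, and then costs $B^{-2j}$. Otherwise it costs $1$. We take the largest $J$ with $Jm\le n$, and pad with boxes that always cost $1$. Thus $\log J=\Theta(\log n)$.

Searcher $j\in[J]$ has $u_j(c)=B^{2j-1}c$. A success in a group $j'\ge j$ costs her at most $1/B$, and every other outcome costs her at least $B$. Probing group $j$ until its first success shows that
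\[
\opt_{u_j}\le\frac1{1-e^{-1/j}}+\frac1B+e^{-m/j}B^{2j}\le j+3 .
\]
Consequently $\sum_jj^{-2}\,\opt_{u_j}\le\ln J+O(1)$.

Fix an order $\sigma$. Let $n_j(t)$ be the number of boxes of group $j$ among its first $t$ boxes, and let $\Lambda_j(t)=\sum_{j'\ge j}n_{j'}(t)/j'$. Note that $\sum_j\Lambda_j(t)\le t$. Searcher $j$ pays at least the smaller of $B$ and the position of the first success in a group $j'\ge j$. Hence
\[
\cost_{u_j}(\sigma)\ge\sum_{t=0}^{B-1}e^{-\Lambda_j(t)}.
\]
Fix $s\in[J]$ and $t\in\{2s-2,2s-1\}$, and write $\Lambda_j=\Lambda_j(t)$. The inequality $e^z\ge1+z$ gives
\[
\frac{e^{-\Lambda_j}}{j^2}\ge\frac{1+2\ln(s/j)-\Lambda_j}{s^2}\quad(j\le s),
\qquad
\frac{e^{-\Lambda_j}}{j^2}\ge\frac1{j^2}-\frac{\Lambda_j}{s^2}\quad(j>s).
\]
We sum over $j$, using $\sum_{j\le s}\ln(s/j)\ge s-1-\ln s$ and $\sum_j\Lambda_j\le2s$:
\[
\sum_{j=1}^J\frac{e^{-\Lambda_j}}{j^2}
\ge\frac{s-2-2\ln s}{s^2}+\frac1{s+1}-\frac1{J+1}
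\ge\frac2s-\frac{3+2\ln s}{s^2}-\frac1J .
\]
Each $s$ accounts for two values of $t$, so $\sum_jj^{-2}\cost_{u_j}(\sigma)\ge4\ln J-O(1)$. This holds for every $\sigma$, and hence in expectation for a randomized order. Comparing the two weighted sums proves the theorem.
\end{proof}

\section{Competing with the partially-adaptive benchmark under correlations}\label{sec:corr}

\subsection{A lower bound for mixtures}

In the following instance the first probe reveals a hidden state. A searcher continues only if the state is bad enough by her own standard. Different searchers therefore need different boxes at the same positions of the order.

\begin{theorem}\label{thm:corr-lb}
For every $k\ge2$ there is a mixture of $k$ product distributions on $O(k^34^k)$ boxes on which every randomized order has ratio at least $k/20$ for some linear searcher. With $n$ boxes and at most $k$ components, the ratio can thus be $\Omega(\min\{k,\log n\})$.
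\end{theorem}

\begin{proof}
Let $m=4^k$, $B=km$ and $N=\lceil2km\ln B\rceil$. There are $k$ blocks of $N$ boxes. Component $\ell\in[k]$ has probability $\pi_\ell$ proportional to $4^{-\ell}$, so that $m\pi_\ell\ge3$. In component $\ell$, each box of block $\ell$ independently costs $0$ with probability $1/m$, and all other costs equal $B^{2\ell}$. We may pad the instance with boxes that belong to no block. Searcher $j\in[k]$ has $u_j(c)=c/B^{2j-1}$.

We first describe a good strategy for searcher $j$. For $\ell\ge j$, give the $i$-th box of block $\ell$ the key $(2i-1)2^{\ell-j}$. Sort these boxes by key and put the others last. The keys are distinct positive integers, so this box has position at most $i\,2^{\ell-j+1}$.

The first probe either finds a zero or reveals the component $\ell$. If $\ell<j$, she stops and pays at most $1+1/B$. If $\ell\ge j$, she continues until she finds a zero or exhausts block $\ell$. This takes expected time at most $m2^{\ell-j+1}$, and the selected box costs her at most $e^{-N/m}B^{2k}\le1$ in expectation. Therefore
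\[
\opt_{u_j}\le2+\sum_{\ell\ge j}\pi_\ell\,m\,2^{\ell-j+1}\le2+4m\pi_j\le5m\pi_j .
\]

Now fix any order $\sigma$, and let $n_j$ be the number of boxes of block $j$ among its first $B/2$ boxes. In component $j$, with probability at least $1-n_j/m$ none of the first $B/2$ boxes costs $0$. Searcher $j$ then pays at least $B/2$, since a nonzero box costs her $B$. Thus
\[
\frac{\cost_{u_j}(\sigma)}{\opt_{u_j}}\ge\frac{\pi_j(1-n_j/m)B/2}{5m\pi_j}=\frac k{10}\Big(1-\frac{n_j}m\Big).
\]
Since $\sum_jn_j\le km/2$, the average of these ratios over $j$ is at least $k/20$. The same holds in expectation over a randomized order.
\end{proof}

The linear dependence on $k$ is the right one.

\begin{theorem}\label{thm:mixture}
For a mixture of $k$ product distributions, interleaving the quantile orders of the components, with repeated boxes deleted, gives an $8k$-universal order.
\end{theorem}

\begin{proof}
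Fix $u$. Let $v_t$ be the least value of $u(c_i)$ among the first $t$ boxes of the interleaved order, and let $Z=\min_t(t+v_t)$. The first $kt$ boxes include the first $t$ boxes of each quantile order. By Theorem~\ref{thm:indep-ub}, in each component the expectation of $Z$ is at most $4k$ times that component's optimum. Averaging gives $\E{Z}\le4k\,\opt_u$.

As in~\cite{CGTTZ20}, we finish with a ski-rental rule: stop at the first $\tau$ with $v_\tau\le\tau$, or at $\tau=n$. Let $t$ attain the minimum in $Z$. Then $\tau\le\max\{t,\lceil v_t\rceil\}\le Z$. Also $v_\tau\le Z$, because $v_\tau\le\tau$ if $\tau<t$, and $v_\tau\le v_t$ otherwise. The searcher pays at most $2Z$.
\end{proof}

\subsection{Upper bounds via conditional quantiles}

We turn to an arbitrary distribution $\dist$, given by samples. One construction yields both of our remaining upper bounds. It has a parameter $\gamma\in\{2,4\}$ and proceeds in rounds $t=1,\dots,n$. Let $b_t$ be the smallest cost seen in the first $t$ rounds by a searcher who never stops, with $b_0=\infty$. For round $t$ we choose a finite family $\ev_t$ of events determined by $b_{t-1}$, and a box $i_t(E)$ for each $E\in\ev_t$. These boxes are used in one of two ways.
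\begin{itemize}
\item In a \emph{fixed order}, round $t$ lists $i_t(E)$ for every $E\in\ev_t$.
\item In a \emph{ranking with feedback}, $\ev_t$ is a partition, and round $t$ lists only the box $i_t(E)$ of the event $E$ that occurred.
\end{itemize}
A box that was listed before is omitted, and all remaining boxes are listed after round $n$. Neither version depends on the searcher. Universality of a ranking with feedback is defined as for orders, against the same benchmark $\opt_u$.

Ideally $i_t(E)$ has the smallest $\gamma/t$-quantile conditioned on $E$. We need only the following two properties, with an error parameter $\delta$. A \emph{lower set} is a downward closed set of costs, and an \emph{upper set} is an upward closed one.
\begin{itemize}
\item[(P1)] Let $E\in\ev_t$ and let $I$ be a lower set. If some box $j$ has $\Pr{E,\ c_j\in I}\ge\frac\gamma t\Pr{E}$, then
$\Pr{E,\ c_{i_t(E)}\in I}\ge\frac\gamma t\Pr{E}-\delta/|\ev_t|$.
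\item[(P2)] For every upper set $H$, the event $A=\{b_{t-1}\in H\}$ contains disjoint members of $\ev_t$ of total probability at least $\frac2\gamma\Pr{A}-\delta$.
\end{itemize}

\begin{lemma}\label{lem:rounds}
Suppose that (P1) and (P2) hold in every round with $\delta=\e/(5n^2)$, and that each round lists at most $D$ boxes. Then every searcher $u$ has a stopping rule with expected payment at most $(4\gamma^2D+2\gamma+2D\e)\,\opt_u$.
\end{lemma}

The two properties can be obtained from data. The proof of the next lemma is in Appendix~\ref{app:corr}.

\begin{lemma}\label{lem:sampling}
With time and samples polynomial in $n$ and $1/\delta$, we can satisfy (P1) and (P2) in all rounds with probability at least $1-1/n$, in either of two ways: for a fixed order with $\gamma=4$ and $|\ev_t|=O(\log(n/\delta))$, or for a ranking with feedback with $\gamma=2$.
\end{lemma}

Taking $D=O(\log n)$ in the first case and $D=1$ in the second gives the following theorem.

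\begin{theorem}\label{thm:corr-ub}
Given samples from any distribution, in time polynomial in $n$ and $1/\e$ we can find, with probability at least $1-1/n$ each, an $O(\log n)$-universal order and a $(20+\e)$-universal ranking with feedback.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:rounds}]
Let $\kappa=2\gamma$. Let $\pi$ be an optimal order for $u$, and let $Y=\min_s\{s+u(c_{\pi(s)})\}$ be its scenario-aware cost in the sense of~\cite{CGTTZ20}. Then $\E{Y}\le\opt_u$.

The searcher stops after the first round $\tau$ with $u(b_\tau)\le\tau/\kappa$. If there is no such round, she probes all boxes, and we set $\tau=\infty$. For $t\le n$, with the convention $u(\infty)=\infty$, we have
\[
\{\tau\ge t\}=\{u(b_{t-1})>(t-1)/\kappa\},
\]
which is an event of the form in (P2).

We claim that every $E\in\ev_t$ satisfies
\begin{equation}\label{eq:onestep}
\Pr{E,\ u(c_{i_t(E)})\le t/\kappa}\ge\frac\gamma t\Big(\Pr{E}-2\Pr{E,\ Y>t/\kappa}\Big)-\frac\delta{|\ev_t|}.
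\end{equation}
If the term in parentheses is not positive, there is nothing to prove. Otherwise $\Pr{E,\ Y\le t/\kappa}>\Pr{E}/2$. When $Y\le t/\kappa$, one of the first $\lfloor t/\kappa\rfloor$ boxes of $\pi$ has its cost in the lower set $I=\{c:u(c)\le t/\kappa\}$. So one of these boxes $j$ has $\Pr{E,\ c_j\in I}\ge\frac\kappa{2t}\Pr{E}=\frac\gamma t\Pr{E}$, and (P1) gives~\eqref{eq:onestep}.

Sum~\eqref{eq:onestep} over the disjoint events that (P2) provides inside $\{\tau\ge t\}$. For these, each event on the left implies $\tau=t$. Multiplying by $t$,
\[
t\,\Pr{\tau=t}\ge2\Pr{\tau\ge t}-\kappa\Pr{\kappa Y>t}-(\gamma+t)\delta .
\]
Let $T=\min\{\tau,n\}$ and sum over $t\le n$. The left side sums to at most $\E{T}$, and the first term on the right sums to $2\E{T}$. Hence
\[
\E{T}\le\kappa^2\,\E{\min\{Y,n/\kappa\}}+\e .
\]
The searcher probes at most $DT$ boxes. Her selected box costs her at most $T/\kappa$ if $\tau\le n$, and at most $Y$ otherwise. In both cases this is at most $T/\kappa+(Y-n/\kappa)^+$. Her expected payment is therefore at most
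\[
\Big(D+\frac1\kappa\Big)\E{T}+\E{(Y-n/\kappa)^+}\le(D\kappa^2+\kappa)\,\E{Y}+2D\e .
\]
The lemma follows because $\opt_u\ge1$.
\end{proof}

\section{Independent boxes with general probing times}\label{sec:times}

Suppose that probing box $i$ takes time $d_i\ge1$, so that searcher $u$ pays $\sum_{i\in P}d_i+u(\min_{i\in P}c_i)$. We build a random order in steps $t=1,2,\dots$. At step $t$ we pick an unlisted box $i$ with the smallest $Q_i(d_ip_t)$, and append it to the order with probability $1/d_i$. When all $d_i=1$ this is Algorithm~\ref{alg:quantile}.

\begin{theorem}\label{thm:times}
For independent boxes with arbitrary probing times, this randomized order is $5$-universal.
\end{theorem}

\begin{proof}
Let $w_i=u(c_i)$, and define $r_i$ and $M$ as in Lemma~\ref{lem:kww}. Since $w_i\ge0$, we have $\Pr{w_i\le r_i}\ge d_i/r_i$ and $M\ge1$. We let the searcher probe each box when it is appended. Let $R_t$ be the least reservation value of a box not listed before step $t$, or $\infty$ if there is none. She stops after the first step $\tau$ at which her best value is at most $R_{\tau+1}$.

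The value she selects is at most $M$. Also $R_t\le M$ whenever $\tau\ge t$, since then all probed values exceed $R_t$. Each step takes one unit of probing time in expectation, so her expected probing time is $\E{\tau}$, which is finite.

Suppose that step $t$ is reached and $2R_t<t+2$. An unlisted box $j$ with $r_j=R_t$ has $\Pr{w_j\le R_t}>d_jp_t$. So $Q_j(d_jp_t)$ is finite and $u(Q_j(d_jp_t))\le R_t$. The picked box $i$ has a quantile that is no larger, so $\Pr{w_i\le R_t}\ge d_ip_t$. The search therefore stops at this step with conditional probability at least $p_t$. It follows that
\[
(t+2)\Pr{\tau=t}\ge2\Pr{\tau\ge t}-2\Pr{2M\ge t+2}.
\]
Summing over $t\ge1$ gives $\E{\tau}+2\ge2\E{\tau}-2\,\E{2M-2}$, and so $\E{\tau}\le4\E{M}$. Her expected payment is at most $5\E{M}\le5\,\opt_u$.
\end{proof}

\section{The profit maximization variant}\label{sec:max}

Finally, let the boxes hold nonnegative prizes with finite support. A searcher with search cost $\lambda$ earns the largest prize she finds, minus $\lambda$ for each probe. She may also decline to search and earn $0$. Let $\opt_\lambda$ be the expected profit of her best PA strategy. For this objective independence does not help.

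\begin{theorem}\label{thm:max}
For every distribution, some randomized order gives every searcher an expected profit of at least $\opt_\lambda/(2+2\log_2n)$. There are instances with independent boxes on which every randomized order gives some searcher only an $O(1/\log n)$ fraction of $\opt_\lambda$.
\end{theorem}

\begin{proof}
For each $\lambda$ with $\opt_\lambda>0$, fix an optimal deterministic strategy. Let $V_\lambda$ be its expected prize and $T_\lambda\in[1,n]$ its expected number of probes. Group the search costs by $\lfloor\log_2T_\lambda\rfloor$. In each group choose $\mu$ with the smallest $T_\mu$; this is possible as there are finitely many strategies.

Let $\lambda$ be in the group of $\mu$. If $T_\lambda=T_\mu$, then $V_\lambda=V_\mu$. Otherwise $T_\lambda>T_\mu$, and optimality of the two strategies gives $\lambda\le\mu$. In that case
\[
\opt_\lambda\le\opt_\mu+(\mu-\lambda)T_\lambda\le2\opt_\mu+2(\mu-\lambda)T_\mu=2(V_\mu-\lambda T_\mu).
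\]
So the order of $\mu$ gives half of the optimal profit to its whole group. Choosing one of the at most $1+\log_2n$ groups uniformly at random proves the first claim.

For the second claim, take $J$ types with $2^J$ boxes each, and let $\delta=4^{-J-1}$. A box of type $\ell$ holds the prize $2^\ell(1-\delta2^\ell)\ge1$ with probability $2^{-\ell}$, and is empty otherwise. Searcher $j\in[J]$ has $\lambda_j=1-\delta2^{j+1}$. Once she has a prize, another probe improves it by at most $1-2^{-J}<\lambda_j$ in expectation, and so loses money. Before that, a probe of type $\ell$ has expected net gain $\delta(2^{j+1}-2^\ell)$. Probing type $j$ until a prize appears shows that $\opt_{\lambda_j}\ge(1-1/e)\,\delta4^j\ge\delta4^j/2$.

Fix a randomized order, and let $\pi_\ell$ be the probability that its first nonempty box has type $\ell$. The expected number of boxes of type $\ell$ that are preceded only by empty boxes is $2^\ell\pi_\ell$. So searcher $j$ earns at most $\delta2^{j+1}\sum_{\ell\le j}2^\ell\pi_\ell$, which is at most a fraction $4\sum_{\ell\le j}2^{\ell-j}\pi_\ell$ of her optimum. These fractions sum to at most $8$ over $j$. One of them is therefore at most $8/J=O(1/\log n)$.
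\end{proof}

\appendix

\section{Proofs from Section~\ref{sec:indep}}\label{app:indep}

\begin{proof}[Proof of the second part of Theorem~\ref{thm:indep-ub}]
Let $\xi=\e/8$ and draw $m$ samples of each box. Let $\hat Q_{it}$ be the $\lceil(1+\xi)p_tm\rceil$-th smallest sample of box $i$. A sample of box $i$ can be written as $Q_i(U)$ with $U$ uniform on $(0,1)$. Hence $\hat Q_{it}=Q_i(U_{it})$, where $U_{it}$ is the corresponding order statistic of $m$ uniform variables.

By the Chernoff bound, $U_{it}\in[p_t,(1+2\xi)p_t]$ except with probability $2e^{-\Omega(\xi^2p_tm)}$. Since $p_t\ge2/(n+2)$, for $m=O(n\e^{-2}\log(n/\delta))$ this holds for all $i$ and $t$ with probability at least $1-\delta$. In that event, \eqref{eq:quantile} gives
\[
\Pr{c_i\le\hat Q_{it}}\ge p_t\qquad\text{and}\qquad\Pr{c_i<\hat Q_{it}}\le(1+2\xi)p_t .
\]
Run Algorithm~\ref{alg:quantile} with $\hat Q_{it}$ in place of $Q_i(p_t)$. Then~\eqref{eq:hyp} holds with $\theta_t=\hat Q_{\sigma(t)t}$ and $\eta=1+2\xi$, and Lemma~\ref{lem:main} applies.
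\end{proof}

\section{Proofs from Section~\ref{sec:corr}}\label{app:corr}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
We use the Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Mass90}: given $m$ samples of a random variable, the empirical probabilities of all lower and upper sets are within $\xi$ of the true ones, except with probability $2e^{-2m\xi^2}$. We construct the rounds one at a time, drawing fresh samples for each of the two steps below. The inequality is applied polynomially many times, so a union bound gives the stated success probability.

\paragraph{Choosing the events.}
For $t=1$, take the sure event. For $t>1$, draw $m_0=\operatorname{poly}(n/\delta)$ samples of $b_{t-1}$, enough for accuracy $\delta/2$.

For $\gamma=2$, partition the range of $b_{t-1}$ into the sampled values and the gaps that they leave. A gap contains no sample, so it has probability at most $\delta$. An upper set splits at most one gap, which proves (P2).

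For $\gamma=4$, let $z_j$ be the $2^j$-th largest sample for $0\le j\le\log_2m_0$, and take the events $E_j=\{b_{t-1}\ge z_j\}$. Let $A=\{b_{t-1}\in H\}$ for an upper set $H$. If $H$ contains no sample, then $\Pr{A}\le\delta/2$ and (P2) is trivial. Otherwise the number of samples in $H$ lies in $[2^j,2^{j+1})$ for some $j$. Then $E_j\subseteq A$, and the empirical probability of $E_j$ is at least half that of $A$. Hence $\Pr{E_j}\ge\Pr{A}/2-\delta$.

\paragraph{Choosing the boxes.}
Let $p=\gamma/t$ and $\xi=\delta/(4|\ev_t|)$. If $p>1$, the hypothesis of (P1) forces $\Pr{E}=0$, and any box will do. So let $p\le1$. Draw enough samples that the empirical probability $\hat P[E,\ c_j\in I]$ is within $\xi$ of the true one for every $E\in\ev_t$, box $j$ and lower set $I$. For this we apply the inequality to the variable that equals $c_j$ on $E$ and $\infty$ elsewhere.

Fix $E$ and put $a=p\hat P[E]-2\xi$. If $a\le0$, then $p\Pr{E}\le3\xi$ and any box satisfies (P1). Otherwise choose a pair $(i,\theta)$ with $\theta$ as small as possible subject to $\hat P[E,\ c_i\le\theta]\ge a$, and set $i_t(E)=i$.

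Suppose that $\Pr{E,\ c_j\in I}\ge p\Pr{E}$ for some box $j$ and lower set $I$. Then $\hat P[E,\ c_j\in I]\ge a$. So $\theta$ is at most the largest sampled value of $c_j$ in $I$, and therefore $\theta\in I$. We conclude that
\[
\Pr{E,\ c_i\in I}\ge a-\xi\ge p\Pr{E}-4\xi,
\]
which is (P1).
\end{proof}

\begin{thebibliography}{CGTTZ20}

\bibitem[BBFT21]{BBFT21}
N.~Bansal, J.~Batra, M.~Farhadi, and P.~Tetali.
Improved approximations for min sum vertex cover and generalized min sum set cover.
In \emph{SODA}, 2021.

\bibitem[BHZ25]{BHZ25}
N.~Bansal, Z.~Huang, and Z.~Zhu.
Optimal 4-approximation for the correlated Pandora's problem.
arXiv:2509.17029, 2025.

\bibitem[CGTTZ20]{CGTTZ20}
S.~Chawla, E.~Gergatsouli, Y.~Teng, C.~Tzamos, and R.~Zhang.
Pandora's box with correlations: Learning and approximation.
In \emph{FOCS}, 2020. arXiv:1911.01632.

\bibitem[CLPW24]{CLPW24}
G.~Compiani, G.~Lewis, S.~Peng, and P.~Wang.
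Online search and optimal product rankings: An empirical framework.
\emph{Marketing Science}, 2024.

\bibitem[DGMM22]{DGMM22}
M.~Derakhshan, N.~Golrezaei, V.~Manshadi, and V.~Mirrokni.
Product ranking on online platforms.
\emph{Management Science}, 2022.

\bibitem[ELM+12]{ELM12}
L.~Epstein, A.~Levin, A.~Marchetti-Spaccamela, N.~Megow, J.~Mestre, M.~Skutella, and L.~Stougie.
Universal sequencing on an unreliable machine.
\emph{SIAM Journal on Computing}, 2012.

\bibitem[FLT04]{FLT04}
U.~Feige, L.~Lov\'asz, and P.~Tetali.
Approximating min sum set cover.
\emph{Algorithmica}, 2004.

\bibitem[GGKT08]{GGKT08}
D.~Golovin, A.~Gupta, A.~Kumar, and K.~Tangwongsan.
All-norms and all-$L_p$-norms approximation algorithms.
In \emph{FSTTCS}, 2008.

\bibitem[GT23]{GT23}
E.~Gergatsouli and C.~Tzamos.
Weitzman's rule for Pandora's box with correlations.
In \emph{NeurIPS}, 2023. arXiv:2301.13534.

\bibitem[KCG12]{KCG12}
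E.~Kaufmann, O.~Capp\'e, and A.~Garivier.
On Bayesian upper confidence bounds for bandit problems.
In \emph{AISTATS}, 2012.

\bibitem[KK18]{KK18}
J.~Kleinberg and R.~Kleinberg.
Delegated search approximates efficient search.
In \emph{EC}, 2018. arXiv:1806.06933.

\bibitem[KWW16]{KWW16}
R.~Kleinberg, B.~Waggoner, and E.~G.~Weyl.
Descending price optimally coordinates search.
In \emph{EC}, 2016.

\bibitem[Mas90]{Mass90}
P.~Massart.
The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality.
\emph{Annals of Probability}, 1990.

\bibitem[Uni26]{Univ26}
\emph{The price of universality in prophet inequalities}.
arXiv:2612.18802, 2026.

\bibitem[Wei79]{Weit79}
M.~L.~Weitzman.
Optimal search for the best alternative.
\emph{Econometrica}, 1979.

\end{thebibliography}

\end{document}
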